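# Competitive Equilibria of a Mixed Manna from Degree Vectors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mixed manna is a set of divisible items that may contain both goods and bads. For linear utilities, Garg and McGlaughlin showed that a competitive equilibrium (CE) of a positive or null instance can be computed in polynomial time. They also showed that all CE of a negative instance can be computed in polynomial time when the number $n$ of agents or the number $m$ of items is constant. We give a short proof of this theorem in their model, where an item whose highest value is zero has price zero. For a negative instance, we guess the degrees in the graph of purchases, compute maximum-weight matchings with those degrees, and solve one linear program. One argument covers constant $n$ and constant $m$, and it needs no cell decomposition, price formula or flow network. It lists every equilibrium price vector together with a linear description of its allocations. For arbitrary $n$ and $m$, it takes $2^{O(n+m)}$ times polynomial time.

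**KEYWORDS:** Fair division; Competitive equilibrium; Mixed manna; Bipartite matching

## 1 INTRODUCTION

In fair division, a group of agents with different tastes must share a collection of items. A classical solution gives each agent a budget of virtual money and looks for prices at which the market clears. With equal budgets, such a *competitive equilibrium* (CE) is envy-free and Pareto optimal.

Often the items include liabilities or chores, which someone has to take. Bogomolnaia et al. [1] extended CE to such a *mixed manna*. They sorted instances into positive, null and negative ones, according to whether the goods outweigh the bads. The first two types lead to convex problems. A negative instance, however, can have exponentially many equilibrium utility vectors [2].

Garg and McGlaughlin [7] proved that all equilibria of a negative instance with linear utilities can still be found in polynomial time if there are constantly many agents or items. They cut space into cells with hyperplanes, using one construction for few agents and another for few items. In each cell they propagate prices along trees and then test the prices with a maximum flow.

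### 1.1 Our Contribution

We reprove the main theorem of [7] in full (Theorem 3.1). For negative instances, our proof rests on one observation:

> Among all graphs with the same degrees, the graph of equilibrium purchases maximizes a product of edge weights, and every other maximizer also uses only optimal purchases.

This follows by multiplying the agents' optimality conditions along the edges. Every equilibrium price vector has an allocation with at most $n+m$ purchases, and each agent and each item takes part in at least one. So the possible degree vectors are counted by binomial coefficients, which are polynomial if either $n$ or $m$ is constant.

The list of guesses therefore consists of small integer vectors and does not depend on the utilities. The proof never asks which side of the market is small, and ties need no separate treatment. Its only outside tools are linear programming and bipartite matching. For positive and null instances we follow the convex programming route of [1, 7], and include the step that makes the solution exact.

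### 1.2 Related Work

The cell decomposition used in [7] comes from Devanur and Kannan [4]. Garg et al. [6] extend the results for constantly many agents or items to separable piecewise-linear concave utilities.

The most elementary earlier approach that we know is that of Brânzei and Sandomirskiy [3], for bads only. They assemble candidate graphs from all two-agent subproblems and handle few items through a duality between agents and items. They then derive a formula for the candidate utilities and check it with a maximum flow. Sandomirskiy and Segal-Halevi [14] enumerate Pareto optimal graphs of a mixed manna for fixed $n$, in time that depends on the degeneracy of the utilities. We keep the outline of these papers, which is to list graphs and test each one. What is new here, to our knowledge, is obtaining the list from degree vectors.

Several ingredients have earlier sources.

- The weights $u_{ij}$ for goods and $1/|u_{ij}|$ for bads appear in the test for Pareto optimality in [14], which also proves a sparsity bound.
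- Shmyrev [17] relates equilibria for goods to a transportation problem whose coefficients are the logarithms of the utilities.
- Postnikov [13, Section 12] shows that the trees in a triangulation of a product of two simplices are determined by their degree vectors; see also Oh and Yoo [12]. Lemma 3.2 is a market analogue of this fact.
- Fixing a graph to make the equilibrium conditions linear is standard; see, e.g., [10, Section 2.2]. So is solving a convex program approximately and rounding to an exact equilibrium [9].

When $n$ and $m$ are both unrestricted and budgets may differ, finding even one CE for bads is CLS-complete [10, 11].

## 2 PRELIMINARIES

There is a set $N$ of $n$ agents and a set $M$ of $m$ items, each in unit supply. Agent $i$ values a bundle $z\in\mathbb R^M_{\ge0}$ at $u_i(z)=\sum_j u_{ij}z_j$. The $u_{ij}$ are rational and may have any sign. An *allocation* is a matrix $x\ge0$ with $\sum_i x_{ij}=1$ for every $j$. Its *support* is the set of pairs $(i,j)$ with $x_{ij}>0$.

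**Definition 2.1.** Given budgets $e\in\mathbb Q^N$, an allocation $x$ and prices $p\in\mathbb R^M$ form a *CE* if, for every agent $i$, we have $p\cdot x_i=e_i$ and $x_i$ maximizes $u_i$ over $\{z\ge0: p\cdot z\le e_i\}$.

### 2.1 Types of Instances

An agent is *attracted* if she values some item positively, and *repulsed* otherwise. The three types of instance [1], with their budgets, are as follows.

- **Positive.** There are attracted agents, and some allocation gives all of them positive utility and gives every repulsed agent utility zero. Attracted agents have budget $1$ and repulsed agents have budget $0$.
- **Null.** The zero utility vector is attainable, and no other nonnegative utility vector is. All budgets are $0$.
- **Negative.** No nonnegative utility vector is attainable. All budgets are $-1$, or more generally any negative rationals.

Each condition can be tested by linear programming directly from its definition.

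### 2.2 Goods and Bads

Item $j$ is a *good* if $\max_i u_{ij}>0$ and a *bad* if $\max_i u_{ij}<0$. Put $s_j=1$ for goods and $s_j=-1$ for bads.

As in [7, Section 2.3] and [3, Remark 4], an item with $\max_i u_{ij}=0$ has price zero. We take this convention as part of the definition of a CE. Such an item is split arbitrarily among the agents who value it at zero, and it affects neither spending nor utility. We delete these items. The type of the instance does not change, since moving such an item to an indifferent agent harms nobody.

### 2.3 Optimal Bundles

We call $\lambda\in\mathbb R^N_{>0}$ a vector of *multipliers* for $(x,p)$ if

$$\lambda_i u_{ij}\le p_j\quad\text{for all } i,j,\qquad\text{with equality whenever }x_{ij}>0. \tag{1}$$

Since $x$ is an allocation, (1) implies

$$p_j=\max_i\lambda_iu_{ij}\qquad\text{and}\qquad p\cdot x_i=\lambda_iu_i(x_i). \tag{2}$$

**Lemma 2.2.**

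(a) *If $(x,p)$ has multipliers and $p\cdot x_i=e_i$ for all $i$, then it is a CE.*

(b) *In every CE, goods have positive prices and bads have negative prices.*

(c) *If every agent is attracted or has a negative budget, then every CE has multipliers.*

*Proof.* (a) Any bundle $z$ that $i$ can afford satisfies $\lambda_iu_i(z)\le p\cdot z\le e_i=\lambda_iu_i(x_i)$.

(b) Duality for agent $i$'s linear program gives $\alpha_i\ge0$ with $u_{ij}\le\alpha_ip_j$ for all $j$, and equality when $x_{ij}>0$. For a good, apply this to an agent who values it positively. For a bad, apply it to an agent who holds some of it.

(c) If $i$ is attracted, then $0<u_{ij}\le\alpha_ip_j$ for some $j$. If $e_i<0$, then $i$ holds some bad $j$, so $\alpha_ip_j=u_{ij}<0$. In both cases $\alpha_i>0$, and we take $\lambda_i=1/\alpha_i$. ∎

### 2.4 Tight Pairs

In this subsection, assume either that all budgets are negative, or that all agents are attracted and have budget $1$.

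By (2), the multipliers of a CE are $\lambda_i=e_i/u_i(x_i)$. They depend only on $p$, because $u_i(x_i)$ is the best utility that $i$ can afford. Call $(i,j)$ *tight* at $p$ if $\lambda_iu_{ij}=p_j$. By Lemma 2.2, the equilibrium allocations at an equilibrium price vector $p$ form the polytope

$$X(p)=\Big\{x\ge0:\ \sum_i x_{ij}=1\ \ \forall j,\quad p\cdot x_i=e_i\ \ \forall i,\quad x_{ij}=0\text{ unless }(i,j)\text{ is tight}\Big\}.$$

A set $E\subseteq N\times M$ *fits* a CE $(x,p)$ if $E$ contains the support of $x$ and all pairs in $E$ are tight. Write $q_{ij}=p_jx_{ij}$ for the spending of $i$ on $j$. By Lemma 2.2, the equilibria that $E$ fits correspond exactly to the solutions $(\lambda,p,q)$ of the linear system

$$
\mathrm{LP}(E):\qquad
\begin{aligned}
&\lambda_i>0,\quad s_jp_j>0,\quad s_jq_{ij}\ge0,\quad \lambda_iu_{ij}\le p_j &&\forall i,j,\\
&\textstyle\sum_i q_{ij}=p_j,\quad \sum_j q_{ij}=e_i &&\forall i,j,\\
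&\lambda_iu_{ij}=p_j&&\forall (i,j)\in E,\\
&q_{ij}=0&&\forall (i,j)\notin E.
\end{aligned}
$$

**Lemma 2.3.** *All solutions of $\mathrm{LP}(E)$ have the same $\lambda$ and the same $p$.*

*Proof.* Let $E$ fit both $(x,p)$ and $(x',p')$, with multipliers $\lambda$ and $\lambda'$. The allocation $x'$ uses only pairs that are tight at $p$, so

$$\sum_i e_i\frac{\lambda_i}{\lambda_i'}=\sum_i\lambda_iu_i(x_i')=\sum_jp_j=\sum_ie_i .$$

The same holds with $\lambda$ and $\lambda'$ exchanged. Adding the two identities gives $\sum_i e_i(\lambda_i-\lambda_i')^2/(\lambda_i\lambda_i')=0$. The budgets are nonzero and have a common sign, so $\lambda=\lambda'$. Then $p=p'$ by (2). ∎

### 2.5 Standard Tools

We use three textbook results. The third is needed only for positive instances.

**Linear programming** [15]. Rational linear programs can be solved in polynomial time. In particular, a feasible system has a solution of polynomial bit size, which can be found in polynomial time. Strict inequalities are handled by maximizing a common slack, capped at $1$.

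**Matching** [16, Section 17.2]. In a bipartite graph with positive rational edge weights, one can find in polynomial time a perfect matching with the largest *product* of weights, or decide that no perfect matching exists. This is the Hungarian method, with Bellman–Ford augmenting paths, applied to the logarithms of the weights. Every number it handles is the logarithm of a product of linearly many weights and their reciprocals. Storing these products makes the computation exact.

**Convex minimization** [8, Chapter 4]. Let $f$ be convex and $R$-Lipschitz on a rational box, and suppose that $f$ can be evaluated to any given number of bits in polynomial time. The ellipsoid method finds a point of the box whose value is within $\varepsilon$ of the minimum. It takes time polynomial in the input size, $\log R$ and $\log(1/\varepsilon)$.

## 3 ALGORITHM

Let $K=\binom{2n+m}{m}\binom{n+m}{m}$. The number $\binom{a+b}{a}$ is at most each of $(a+1)^b$, $(b+1)^a$ and $2^{a+b}$. Hence

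$$K\le\min\big\{(m+1)^{3n},\ (2n+1)^{2m},\ 2^{3n+2m}\big\}. \tag{3}$$

**Theorem 3.1.** *Consider an instance with rational linear utilities, with the budgets of Section 2.1 and the zero-price convention of Section 2.2.*

(a) *If the instance is positive or null, then all CE give the same utilities, and an exact CE can be computed in polynomial time.*

(b) *If the instance is negative, then it has at most $K$ equilibrium price vectors. In time $K$ times a polynomial in the input size, one can list all of them, each with an equilibrium allocation and a linear description of all its equilibrium allocations. This time is polynomial if $n$ or $m$ is constant.*

A price vector can have a continuum of equilibrium allocations, which is why part (b) describes them by linear constraints.

### 3.1 Null and Positive Instances

*Proof of Theorem 3.1(a).* **Null instances.** Maximize $\sum_iu_i(x_i)$ over allocations with $u_i(x_i)\ge0$ for all $i$. This linear program has an optimal solution $x$, and all utilities at $x$ are zero. Its dual minimizes $\sum_jp_j$ subject to $(1+\mu_i)u_{ij}\le p_j$ and $\mu\ge0$. At a dual optimum, complementary slackness gives (1) with $\lambda_i=1+\mu_i$. Then $p\cdot x_i=0$ by (2), so $(x,p)$ is a CE.

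In any CE, each agent can afford the empty bundle. So all utilities are nonnegative, and therefore zero.

**Positive instances.** In a CE, a repulsed agent can afford the empty bundle, so she holds no bads. She spends $0$, so she holds no goods either. Conversely, the empty bundle is optimal for her at any prices. We may therefore delete the repulsed agents. The instance stays positive: in an allocation witnessing positivity they hold only goods, which we can pass to agents who like them.

On $\mathbb R^N_{>0}$, consider the dual Eisenberg–Gale [5] objective

$$f(\mu)=\sum_j\max_i\mu_iu_{ij}-\sum_i\log\mu_i .$$

It is strictly convex. If $v>0$ is an attainable utility vector, then $f(\mu)\ge\sum_i(\mu_iv_i-\log\mu_i)$. So $f$ tends to infinity at the boundary of the orthant and at infinity, and it has a unique minimizer.

The subgradients of $f$ at $\lambda$ are the vectors $(u_i(x_i)-1/\lambda_i)_{i\in N}$, where $x$ is an allocation that gives each item $j$ only to agents maximizing $\lambda_iu_{ij}$. By (2) and Lemma 2.2, zero is a subgradient exactly when $\lambda$ is the multiplier vector of a CE. Thus a CE exists, and every CE has utilities $1/\lambda_i$, where $\lambda$ is the minimizer of $f$.

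It remains to compute $\lambda$ exactly. Apply Lemma 2.3 to the set $E$ of tight pairs. Since $\mathrm{LP}(E)$ has a solution of polynomial size, each $\lambda_i$ is a fraction with numerator and denominator at most $2^L$. Here $L$ is a fixed polynomial in the input size.

On the box $[2^{-L},2^L]^N$, the function $f$ has a Lipschitz constant of polynomial bit size. Also, the second derivative of $-\log$ is at least $2^{-2L}$ there, so

$$f(\mu)-f(\lambda)\ge2^{-2L-1}\|\mu-\lambda\|_2^2 .$$

Minimizing $f$ to within $2^{-6L-4}$ therefore gives $\mu$ with $|\mu_i-\lambda_i|<2^{-2L-1}$ for all $i$. Only one fraction with denominator at most $2^L$ is this close to $\mu_i$, and continued fractions find it in polynomial time [15, Chapter 6]. Finally, (2) gives $p$, and linear programming gives a point of $X(p)$. ∎

### 3.2 Negative Instances: From Degrees to Tight Pairs

From now on all budgets are negative. By Lemma 2.3, we recover an equilibrium price vector as soon as we have a set $E$ that fits one of its equilibria. We obtain such a set from degrees alone.

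Define a weighted bipartite graph $G$. One side consists of the items. The other side has two vertices for each agent $i$: a vertex $i^{\rm g}$ for goods and a vertex $i^{\rm b}$ for bads.

- If $j$ is a good and $u_{ij}>0$, the pair $(i,j)$ is an edge $i^{\rm g}j$ of weight $u_{ij}$.
- If $j$ is a bad, the pair $(i,j)$ is an edge $i^{\rm b}j$ of weight $1/|u_{ij}|$.

Every tight pair is an edge of $G$, because goods have positive prices.

Let $d$ assign a nonnegative integer to each vertex. A *$d$-matching* is a multiset of edges in which each vertex $v$ has degree $d_v$. Its *weight* is the product of its edge weights, counted with multiplicity. Let $E(d)$ be the set of edges that occur in at least one $d$-matching of maximum weight. If there is no $d$-matching, then $E(d)$ is empty.

**Lemma 3.2.** *Let $(x,p)$ be a CE, and let $d$ be the degree vector in $G$ of the support of $x$. Then $E(d)$ fits $(x,p)$.*

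*Proof.* Label the vertices with the positive numbers

$$y(i^{\rm g})=1/\lambda_i,\qquad y(i^{\rm b})=\lambda_i,\qquad y(j)=|p_j|^{s_j}.$$

Condition (1) reads $u_{ij}\le p_j/\lambda_i$ for a good and $1/|u_{ij}|\le\lambda_i/|p_j|$ for a bad. In other words, the weight of an edge is at most the product of the labels of its ends, with equality exactly when the edge is tight.

Multiply these inequalities over the edges of a $d$-matching. Its weight is at most $\prod_vy(v)^{d_v}$, with equality exactly when all its edges are tight. The support of $x$ is a $d$-matching of tight edges, so it attains this bound. Hence it is contained in $E(d)$, and every $d$-matching of maximum weight consists of tight edges. ∎

### 3.3 Listing the Degree Vectors

Call $d$ *admissible* if every item and every vertex $i^{\rm b}$ has degree at least $1$, and the degrees on the two sides of $G$ have the same sum, which is at most $n+m$.

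**Lemma 3.3.** *There are at most $K$ admissible vectors. Every equilibrium price vector has an equilibrium allocation whose support has an admissible degree vector.*

*Proof.* Subtract the lower bounds from the degrees. The agents' side becomes a list of $2n$ nonnegative integers with sum at most $m$. The items' side becomes a list of $m$ nonnegative integers with sum at most $n$. There are $\binom{2n+m}{m}$ and $\binom{n+m}{m}$ such lists, respectively.

The polytope $X(p)$ is defined by $n+m$ equations in nonnegative variables, one variable for each tight pair. So a vertex of $X(p)$ has at most $n+m$ nonzero entries. Every item is allocated, and every agent holds a bad because her budget is negative. ∎

> **Algorithm 1: All CE of a negative instance.**
> For each admissible $d$:
> 1. Compute $E(d)$.
> 2. If $\mathrm{LP}(E(d))$ is feasible, take a solution $(\lambda,p,q)$. Output $p$, the allocation $x_{ij}=q_{ij}/p_j$, and the constraints defining $X(p)$.

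*Proof of Theorem 3.1(b).* Every solution of $\mathrm{LP}(E(d))$ gives a CE, so the output is correct. Conversely, let $p$ be an equilibrium price vector. By Lemmas 3.3 and 3.2, there is an admissible $d$ such that $E(d)$ fits some CE $(x,p)$. Then $\mathrm{LP}(E(d))$ is feasible, and by Lemma 2.3 each of its solutions has price vector $p$. So $p$ is output.

To compute $E(d)$, replace each vertex $v$ of $G$ by $d_v$ copies, and join copies of adjacent vertices by edges of the original weight. Each side now has at most $n+m$ vertices. The $d$-matchings are exactly the images of the perfect matchings of this graph. An edge belongs to $E(d)$ exactly when forcing a copy of it into the matching leaves the maximum weight unchanged. Thus $O(nm)$ matching computations suffice.

Each iteration takes polynomial time and outputs at most one price vector. Listing the admissible vectors as in Lemma 3.3 takes $K$ steps of polynomial cost. The bound (3) completes the proof. ∎

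**Example.** Take the instance of [7, Example 1], with two bads, utilities $u_A=(-1,-2)$ and $u_B=(-3,-1)$, and budgets $-1$. The edges $A1,A2,B1,B2$ have weights $1,\frac12,\frac13,1$. Its three equilibria arise as follows.

| Degrees of $(A^{\rm b},B^{\rm b};\,1,2)$ | $E(d)$ | Prices | Utilities |
|---|---|---|---|
| $(1,1;\,1,1)$ | $A1,B2$ | $(-1,-1)$ | $(-1,-1)$ |
| $(2,1;\,1,2)$ | $A1,A2,B2$ | $(-\frac23,-\frac43)$ | $(-\frac32,-\frac34)$ |
| $(1,2;\,2,1)$ | $A1,B1,B2$ | $(-\frac32,-\frac12)$ | $(-\frac23,-2)$ |

## 4 DISCUSSION

For linear utilities and negative budgets, each equilibrium price vector is determined by a short list of integers, namely the degrees of one of its sparse allocations. This gives both polynomial cases of the theorem of [7] at once. It also bounds the number of equilibrium price vectors, and hence of equilibrium utility vectors, by $2^{3n+2m}$. For $n=m$, this matches the lower bound $2^n-1$ of [2] up to a constant factor in the exponent, whereas the cell counts in [7] give $2^{O(n\log n)}$.

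We have aimed for a short proof rather than the best running time. For fixed $n$, our $O(m^{3n})$ guesses exceed the $O(m^n)$ cells of [7]. Since we call a general linear programming algorithm, we also do not claim the strongly polynomial bound that [3] obtains for bads. It would be interesting to know whether degree vectors give a similarly short proof for the piecewise-linear utilities of [6].
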